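\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,paralist}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\Sdel}{\cS_{\mathit{del}}}
\newcommand{\Sclr}{\cS_{\mathit{clr}}}
\newcommand{\LIA}{\mathcal{LIA}}
\newcommand{\LRA}{\mathcal{LRA}}
\newcommand{\breach}{\mathsf{BReach}_{\mathrm{RAB}}}
\newcommand{\safe}{\texttt{SAFE}}
\newcommand{\unsafe}{\texttt{UNSAFE}}
\newcommand{\Name}{\mathsf{Name}}
\newcommand{\src}{\mathit{src}}
\newcommand{\dst}{\mathit{dst}}
\newcommand{\chk}{\mathit{chk}}
\newcommand{\frm}{\mathit{from}}
\newcommand{\too}{\mathit{to}}
\newcommand{\last}{\mathit{last}}
\newcommand{\ts}{\mathit{ts}}
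\newcommand{\now}{\mathit{now}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\Cert}{\mathit{Cert}}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\act}[1]{\textsf{#1}}
\newcommand{\un}[1]{\underline{#1}}
\newcommand{\restate}[2]{\vskip 2mm\noindent\textbf{#1} \emph{#2}\vskip 1mm}

\title{Auxiliary Memory in Relational Action Bases:\\
The Need and the Limits of Arithmetics for Universal Invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safety of relational action bases (RABs) is verified by an SMT-based backward search. Ghilardi, Gianola, Montali and Rivkin showed that this search raises no false alarm if a safety universal invariant exists, and that it yields one whenever it proves safety. When there is no such invariant, the classical remedy is to add history variables, possibly over a richer datatype. We give two safe RABs that only compare names for equality, and determine exactly the datatypes over which the remedy works for them. A datatype is any first-order structure, and invariants may use all its definable relations. The history may consist of finitely many variables, columns and memory relations, with arbitrary non-blocking updates. The first RAB has three transitions, and can be given a safety universal invariant iff the datatype has the \emph{order property}. The second has five, and can be given one iff the datatype has the \emph{independence property}. The second is therefore out of reach for linear integer and real arithmetics, and even for the reals with multiplication and exponentiation, although it has a $\forall^*\exists^*$ safety invariant with no history at all. Both lower bounds extend to $\exists^*\forall^*$ invariants.
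\end{abstract}

\section{Introduction}

Data-aware processes operate on relations of unbounded size, so proofs of their safety have to quantify over the stored tuples. Automated methods work best when all such quantifiers are universal. A prominent case is the framework of \emph{relational action bases} (RABs) of Ghilardi, Gianola, Montali and Rivkin~\cite{RAB}, which adds arithmetics and universal guards to relational artifact systems~\cite{MSCS20}. Its verification procedure, $\breach$, is tied to universal invariants in two ways:
\begin{inparaenum}[\itshape (i)]
\item if a safety universal invariant exists, the procedure does not answer \unsafe;
\item if it answers \safe, it has computed such an invariant.
\end{inparaenum}

A safe system may have no safety universal invariant. One then \emph{instruments} it with history variables, which record information without affecting its behaviour~\cite{OG76,AL91}. With unrestricted assertions, this makes the Owicki--Gries method complete even for parameterized programs~\cite{Prensa01}. RABs offer much room for instrumentation: numerical columns, further memory relations, and bulk updates. One could also replace linear arithmetics with a stronger theory. It is thus natural to ask whether these means extend the results of~\cite{RAB} to every system on which $\breach$ raises no false alarm, at least if the system itself does no computation on data.

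Two lines of research provide negative results, but neither answers this question. The first shows that universal invariants may be missing, hard to find, or in need of many quantifiers~\cite{Karbyshev17,Padon16,Hoenicke17}, and separates proof systems built on them~\cite{Frenkel26}. These results do not allow arbitrary history variables over a datatype of one's choice. The second concerns incompleteness of Hoare logic, where a program computes a relation on data that the assertions cannot define~\cite{Wand78}. This obstacle is absent when data are only copied and compared for equality.

Our first contribution shows that arithmetics can be necessary to verify a process that contains none. We give a RAB $\Sdel$ that keeps a delegation graph acyclic, and prove that it has an instrumentation over a datatype $\cD$ with a safety universal invariant iff $\cD$ has the order property (Theorem~\ref{thm:order}). Here and below, $\cD$ is any first-order structure with an infinite sort of names, and invariants may use all relations definable in it.

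Our main contribution shows that arithmetics is not sufficient. We give a RAB $\Sclr$ that certifies the absence of information flows, and prove that it has such an instrumentation iff $\cD$ has the independence property (Theorem~\ref{thm:ind}). This rules out $\LIA$, $\LRA$, and the real field with exponentiation, whatever the number of auxiliary columns, relations and quantifiers, and even if the history is updated by a non-computable rule. A single set-valued column is instead enough. The bound is also tight in the quantifier prefix: it holds for $\exists^*\forall^*$ invariants, whereas $\Sclr$ has a $\forall^*\exists^*$ safety invariant without instrumentation. So, while instrumented proofs can often be turned into $\forall^*\exists^*$ invariants~\cite{Feldman19}, for RABs there is in general no way back.

Finally, we derive the consequences for~\cite{RAB}: $\breach$ raises no false alarm on $\Sclr$, yet it proves no RAB instrumentation of $\Sclr$ safe, whichever universal invariants are injected (Corollary~\ref{cor:breach}). Our lower bounds do not cover history variables that depend on prophecy variables (Remark~\ref{rem:prophecy}).

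The closest results that we know concern labellings of graphs. Acyclicity is not expressible in guarded monotone SNP, where tuples receive labels from a finite set~\cite{BKS20}. Not all finite posets are containment orders of a semialgebraic family with boundedly many parameters~\cite{AS88}. An invariant is more powerful than either kind of labelling: it puts labels from an infinite structure on tuples, and may compare tuples that lie arbitrarily far apart in the graph. Lemma~\ref{lem:cut} is our tool to deal with this. The order and independence properties are due to Shelah~\cite{Shelah90}, and are known to govern the power of first-order queries on databases embedded in an infinite structure~\cite{BB00}.

\section{The Need of Auxiliary Memory}\label{sec:need}

We first describe the two processes informally. Each has one universal guard, of a kind that motivates RABs in~\cite{RAB}.

\smallskip\noindent
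\textbf{Delegation.} A party $v$ may delegate to a party $w$ if $w$ has not delegated to anyone so far. This is a freshness test on one column. An auditor picks a delegation and follows delegations backwards from it. The process is safe if the auditor never closes a cycle. A universal formula inspects boundedly many tuples at a time, and so confuses a long cycle with a path. Timestamps remove the confusion.

\smallskip\noindent
\textbf{Clearance.} Parties are connected by directed links. A \emph{certificate} $(u,w)$ states that no information flows from $u$ to $w$. A link can be checked for $u$ once its source has a certificate for $u$. The certificate $(u,w)$ is issued when \emph{all} links into $w$ are checked for $u$, which is an instance of universal synchronization. An auditor picks a certificate and follows links backwards from $w$. The process is safe if the auditor never arrives at $u$. A natural attempt is to give the parties numerical security levels, possibly in several dimensions. We will see that this attempt fails, and so does every other numerical annotation.

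\section{Preliminaries}\label{sec:prelim}

We write $[n]$ for $\{1,\dots,n\}$ and underline tuples. Paths in directed graphs may be empty. A \emph{datatype} is a multi-sorted first-order structure $\cD$ with an infinite sort $\Name$ and a constant $\bot$ of that sort (the $\mathsf{undef}$ of~\cite{RAB}). Names may carry further structure; for instance, they may be numbers. A \emph{$\cD$-formula} is a first-order formula over $\cD$, possibly with parameters.

Let $\theta(\un a;\un b)$ be a $\cD$-formula. A \emph{ladder} of length $n$ for $\theta$ consists of tuples $\un a_1,\un b_1,\dots,\un a_n,\un b_n$ such that $\theta(\un a_i;\un b_j)$ holds iff $i\le j$. A \emph{trace} of $\theta$ on $\un a_1,\dots,\un a_n$ is a set $\{i\mid\cD\models\theta(\un a_i;\un b)\}$, for some $\un b$. These $n$ tuples are \emph{shattered} if every subset of $[n]$ is a trace. We say that $\cD$ has the \emph{order property} if some formula has arbitrarily long ladders, and that it is \emph{stable} otherwise. It has the \emph{independence property} if some formula shatters arbitrarily many tuples, and it is \emph{NIP} otherwise. Shattered tuples yield a ladder, so stable datatypes are NIP. We use the Sauer--Shelah lemma~\cite{Sauer72,Shelah72} in the following form:
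\begin{quote}
if $\cD$ is NIP, then for every $\theta$ there is $d$ such that, for all $n$, $\theta$ has at most $(n+1)^d$ traces on any $n$ tuples.
\end{quote}

Pure sets, abelian groups and the complex field are stable~\cite{TZ12}. Ordered abelian groups, among them the standard models of $\LIA$ and $\LRA$, are NIP~\cite{GS84}. So are o-minimal structures~\cite{Simon15}, such as $(\mathbb R,+,\cdot,<,\exp)$~\cite{Wilkie96}. Both stability and NIP are preserved by putting structures side by side on disjoint sorts, and by adding relations definable with parameters. Finite sets with membership have the independence property, and so do the positive integers with divisibility.

\section{Two Relational Action Bases}\label{sec:model}

We recall the part of the RAB model that we need, define instrumentations, and then formalize the processes of Section~\ref{sec:need}.

\subsection{Invariants and Instrumentations}

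The working memory of a RAB has finitely many \emph{memory variables}, \emph{memory sorts}, and \emph{components}. A component is a unary function from a memory sort to a sort of $\cD$. A \emph{state} interprets each memory sort as a finite nonempty set of \emph{entries}, and gives values to the variables and components. The \emph{row} of an entry consists of its sort and the values of its components. A transition chooses entries and data values, tests a quantifier-free guard and a universal guard over one memory sort, and updates the memory.

An \emph{$\exists^*\forall^*$ formula} has the form $\exists\un e\,\forall\un i\,\psi$, where $\un e,\un i$ range over entries. Its matrix $\psi$ is a Boolean combination of equalities between entries, and of $\cD$-formulae applied to memory variables and to terms $a[i]$, with $a$ a component. The formula is \emph{universal} if $\un e$ is empty; $\forall^*\exists^*$ formulae are defined likewise. Quantifiers over data are thus allowed in the matrix, which makes no difference if $\cD$ has quantifier elimination.

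A set of states, or a formula defining it, is a \emph{safety invariant} if it contains the initial states, is closed under steps, and contains no unsafe state. In~\cite{RAB} these conditions must hold in all models of a theory. They then hold over each single model, so our lower bounds apply to that notion too.

\begin{definition}\label{def:instr}
A \emph{$\cD$-instrumentation} $\hat\cS$ of a RAB $\cS$ adds to $\cS$ finitely many memory variables, memory sorts, and components (on old or new memory sorts), with values in $\cD$. Each of its states is thus an \emph{expansion} of a state of $\cS$, and is unsafe if the latter is. It has a set of initial states and a step relation such that:
\begin{compactenum}[(i)]
\item its initial states and steps project to initial states and steps of $\cS$;
\item every initial state of $\cS$ has an initial expansion;
\item if $s\to s'$ in $\cS$, then every expansion of $s$ has a step to some expansion of $s'$.
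\end{compactenum}
\end{definition}

Condition (iii) is the usual requirement that history variables never block a step. We do not ask the updates to be definable or computable, and the new memory sorts may grow during a run. The \emph{projection} of a formula $\phi$ over the extended memory is the set of states of $\cS$ having an expansion that satisfies $\phi$.

\begin{lemma}\label{lem:proj}
A formula is a safety invariant of some $\cD$-instrumentation of $\cS$ iff its projection is a safety invariant of $\cS$.
\end{lemma}

\subsection{The Transitions}

Neither RAB has a read-only database. All variables and components have sort $\Name$ and are initially $\bot$. Both RABs have variables $x,y$ for the auditor, a memory sort of \emph{links} with components $\src,\dst$, and the unsafe formula
\[\upsilon\;:=\;x=y\wedge x\neq\bot.\]
We write transitions as guarded assignments; whatever is not assigned is unchanged. The variables $e,k$ range over links, and $\dist(v,w)$ says that $v,w,\bot$ are pairwise distinct. The RAB $\Sdel$ has the transitions
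\[
\begin{array}{@{}lll@{}}
\act{link} & \exists e,v,w:\ x=\bot\wedge\dst[e]=\bot\wedge\dist(v,w)\wedge\forall k\,(\src[k]\neq w)
 & \leadsto\ \src[e]:=v,\ \dst[e]:=w\\[2pt]
\act{open} & \exists e:\ \dst[e]\neq\bot & \leadsto\ x:=\dst[e],\ y:=\src[e]\\[2pt]
\act{trace} & \exists e:\ \dst[e]=y\wedge y\neq\bot & \leadsto\ y:=\src[e].
\end{array}
\]
The RAB $\Sclr$ has in addition a variable $\last$, a third link component $\chk$, and a memory sort of \emph{certificates} (ranged over by $c$) with components $\frm,\too$. Its transitions are
\[
\begin{array}{@{}lll@{}}
\act{link} & \exists e,v,w:\ \last=\bot\wedge\dst[e]=\bot\wedge\dist(v,w)
 & \leadsto\ \src[e]:=v,\ \dst[e]:=w\\[2pt]
\act{check} & \exists e,c:\ \frm[c]\neq\bot\wedge\too[c]=\src[e] & \leadsto\ \chk[e]:=\frm[c]\\[2pt]
\act{certify} & \exists c,u,w:\ \frm[c]=\bot\wedge\dist(u,w)\\
 & \qquad{}\wedge\forall k\,(\dst[k]=w\to\chk[k]=u)
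 & \leadsto\ \frm[c]:=u,\ \too[c]:=w,\ \last:=u\\[2pt]
\act{open} & \exists c:\ \frm[c]\neq\bot & \leadsto\ x:=\frm[c],\ y:=\too[c]\\[2pt]
\act{trace} & \exists e:\ \dst[e]=y\wedge y\neq\bot & \leadsto\ y:=\src[e].
\end{array}
\]

A link $e$ is \emph{used} if $\dst[e]\neq\bot$. The \emph{graph} of a state has an edge $\src[e]\to\dst[e]$ for each used link. The \emph{claims} of a state are those of the following pairs whose first member is not $\bot$:
\begin{compactitem}
\item in $\Sdel$, the pair $(x,y)$ and the pairs $(\dst[e],\src[e])$;
\item in $\Sclr$, the pair $(x,y)$ and the pairs $(\frm[c],\too[c])$ and $(\chk[e],\src[e])$.
\end{compactitem}
A state is \emph{truthful} if for no claim $(u,w)$ its graph has a path from $u$ to $w$, and, in $\Sclr$, it has no claims when $\last=\bot$. \emph{Blanking} an entry means resetting all its components to $\bot$.

\begin{lemma}\label{lem:truthful}
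In both RABs, the truthful states form a safety invariant that is closed under blanking. In particular, both RABs are safe.
\end{lemma}

A \emph{closing row} for $(u,w)$ is a row from which \act{open} starts an audit of $(u,w)$. In $\Sdel$ it is a link row with $\dst=u$ and $\src=w$; in $\Sclr$, a certificate row with $\frm=u$ and $\too=w$. The lower bounds use only the following two facts about the transitions.

\begin{lemma}\label{lem:runs}
\begin{inparaenum}[(a)]
\item Every finite acyclic graph $H$ on names other than $\bot$ is, up to isolated vertices, the graph of a reachable state. In $\Sclr$, this state can be chosen to contain a certificate for every pair $(u,w)$ of vertices of $H$ with no path from $u$ to $w$.
\item If a state has a path from $u\neq\bot$ to $w$ and a closing row for $(u,w)$, then an unsafe state is reachable from it.
\end{inparaenum}
\end{lemma}

\section{Safety Invariants and Datatypes}\label{sec:main}

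We begin with three concrete safety proofs, which are checked in the appendix.

\begin{example}\label{ex:time}
Add to $\Sdel$ a numerical link component $\ts$ and numerical variables $\now,t$, all initially $0$. Let \act{link} set both $\ts[e]$ and $\now$ to $\now+1$, and let \act{open} set $t:=\ts[e]$. The result is a RAB over $\LIA$ or $\LRA$, with the safety universal invariant
\[
\forall e,e'\left(
\begin{array}{@{}l@{}}
\ts[e]\le\now\ \wedge\ (\dst[e]=\src[e']\neq\bot\to\ts[e]<\ts[e'])\\
{}\wedge\big(x\neq\bot\to x\neq y\wedge(\dst[e]=y\neq\bot\to\ts[e]<t)\wedge(\src[e]=x\to t<\ts[e])\big)
\end{array}\right).
\]
\end{example}

\begin{example}\label{ex:ae}
Let $\Cert(u,w)$ stand for $\exists c'\,(\frm[c']=u\wedge\too[c']=w)$. Without any instrumentation, $\Sclr$ has the $\forall^*\exists^*$ safety invariant stating that, for all $c$ and $e$:
\begin{compactenum}[(1)]
\item $\frm[c]\neq\bot\to\frm[c]\neq\too[c]\wedge\last\neq\bot$;
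\item $\frm[c]\neq\bot\wedge\too[c]=\dst[e]\to\Cert(\frm[c],\src[e])$;
\item $\chk[e]\neq\bot\to\Cert(\chk[e],\src[e])$;
\item $x\neq\bot\to\Cert(x,y)$.
\end{compactenum}
\end{example}

\begin{example}\label{ex:sets}
Add to $\Sclr$ a link component $\ok$ holding a finite set of names, initially empty. Let \act{certify} insert $u$ into $\ok[e]$ for all links $e$ with $\src[e]=w$, by a bulk update. Say that $e$ \emph{touches} $w$ if $\src[e]=w$ or $\dst[e]=w$. The following conditions form a safety universal invariant:
\begin{compactenum}[(1)]
\item $\src[e]\notin\ok[e]$;
\item if $e$ touches $\src[e']$, then $\ok[e']\subseteq\ok[e]$;
\item every claim $(u,w)$ has $u\neq w$, and $u\in\ok[e]$ for all $e$ touching $w$;
\item if $\last=\bot$, then there are no claims and all sets $\ok[e]$ are empty.
\end{compactenum}
\end{example}

Our two theorems say that the order in Example~\ref{ex:time} and the sets in Example~\ref{ex:sets} cannot be avoided.

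\begin{theorem}\label{thm:order}
For every datatype $\cD$, the following are equivalent:
\begin{inparaenum}[(i)]
\item $\cD$ has the order property;
\item some $\cD$-instrumentation of $\Sdel$ has a universal safety invariant;
\item some $\cD$-instrumentation of $\Sdel$ has an $\exists^*\forall^*$ safety invariant.
\end{inparaenum}
\end{theorem}

\begin{theorem}\label{thm:ind}
For every datatype $\cD$, the following are equivalent:
\begin{inparaenum}[(i)]
\item $\cD$ has the independence property;
\item some $\cD$-instrumentation of $\Sclr$ has a universal safety invariant;
\item some $\cD$-instrumentation of $\Sclr$ has an $\exists^*\forall^*$ safety invariant.
\end{inparaenum}
\end{theorem}

\begin{proof}[Sketch]
Full proofs are in the appendix. From (i) to (ii), we label names so that a formula of $\cD$ defines on them a topological order, or the reachability relation.

From (iii) to (i), consider many long parallel paths from $u$ to $w$, with their labels. A \emph{cut} removes one link from each path. Call it \emph{closable} if the invariant accepts the remaining links together with some labelled closing row for $(u,w)$. No closing row fits a path for all positions of the missing link, since it would then fit the whole path. So each closing row serves an exponentially small fraction of the cuts. In a NIP datatype, closing rows behave in only polynomially many ways. Hence some cut is not closable.

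We then build a reachable state with parallel paths all of whose cuts are closable. For a fixed cut, closability is a definable relation between the part attached to $u$ and the part attached to $w$. It holds whenever the state really contains a closing row. In $\Sdel$ we arrange this whenever the second part precedes the first in a linear order, and stability makes the order irrelevant. In $\Sclr$ we connect copies of the two parts according to set membership. The unconnected pairs have certificates, and NIP forces almost all connected pairs to be closable too. A product construction does this for all cuts at once.
\end{proof}

\begin{remark}\label{rem:guards}
Universal guards are not the source of the difficulty. Replace each of them with a bulk update that blanks the links violating it. Every old step is a step of the new system, and every new step is a blanking followed by an old step. So Lemmas~\ref{lem:truthful} and~\ref{lem:runs} still hold, and with them both theorems.
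\end{remark}

\begin{remark}\label{rem:prophecy}
Suppose that, for each value of some frozen data variables $\un p$, the formula $\forall\un i\,\psi(\un i,\un p)$ holds initially and is preserved by the steps of an instrumentation, and that each unsafe state violates it for some $\un p$. Then $\forall\un i\,\forall\un p\,\psi$ is a universal safety invariant in our sense. This is the elimination of prophecy variables of~\cite[Theorem~5.1]{Mann21}, so our lower bounds cover such proofs. They do not cover history variables whose updates \emph{depend} on a prophecy. Indeed, if the audited party $u$ is guessed in advance, only the bit $u\in\ok[e]$ of Example~\ref{ex:sets} is needed.
\end{remark}

\section{Consequences for Backward Reachability}\label{sec:breach}

The procedure $\breach$ of~\cite{RAB} computes formulae $P_0=\upsilon,P_1,\dots$, existentially quantified over entries. It obtains $P_{n+1}$ from the preimage of $P_n$ in two steps. It instantiates universal guards with the existentially quantified entries, and then removes the quantified data by computing a \emph{cover}, i.e., the strongest quantifier-free consequence. It answers \unsafe{} if $P_n$ meets the initial states. It answers \safe{} if $P_n\wedge\mathit{Inv}$ implies $\bigvee_{i<n}P_i$, where $\mathit{Inv}$ is an optional, injected inductive universal invariant.

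Call \emph{RAB instrumentation} of $\cS$ a RAB in the sense of~\cite{RAB}, over any static DB schema having $\Name$ as a value sort, that is an instrumentation of $\cS$ over every instance of that schema with infinitely many names.

\begin{corollary}\label{cor:breach}
\begin{inparaenum}[(a)]
\item Some RAB instrumentation of $\Sdel$ has a safety universal invariant, but none does if the arithmetic sort is not used.
\item No RAB instrumentation of $\Sclr$ has a safety universal invariant, and $\breach$ answers \safe{} on none of them, whatever $\mathit{Inv}$ is.
\item On $\Sclr$ itself, $\breach$ does not answer \unsafe{} either, and so runs forever.
\end{inparaenum}
\end{corollary}

By \cite[Corollary~1]{RAB}, a safety universal invariant excludes false alarms. Corollary~\ref{cor:breach} shows that the converse fails even up to instrumentation. By Theorem~\ref{thm:ind}, it still fails if linear arithmetics is replaced with any NIP datatype.

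\section{Conclusions}

We have determined which datatypes allow history variables to provide safety universal invariants for two simple RABs. The answers are the order property and the independence property, and the arithmetic theories of RABs have the first but not the second. Stronger real arithmetics, as long as it remains o-minimal, does not help to verify the clearance process. Set-valued components and $\forall^*\exists^*$ invariants do, which makes them natural candidates for extending the framework. Two questions remain open: whether a similar characterization holds when the history may depend on prophecies, and how many numerical columns $\Sclr$ needs when the number of parties is bounded.

\appendix
\section{Appendix}

This appendix contains the complete proofs.

\subsection{Results from Section~\ref{sec:model}}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
Let $\phi$ be a safety invariant of an instrumentation. Its projection contains the initial states by condition (ii) of Definition~\ref{def:instr}, is closed under steps by condition (iii), and contains no unsafe state.

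Conversely, let the projection of $\phi$ be a safety invariant. Take as initial states the expansions of initial states that satisfy $\phi$. Allow a step from an expansion $\hat s$ of $s$ to an expansion $\hat s'$ of $s'$ iff $s\to s'$ and, in case $\hat s\models\phi$, also $\hat s'\models\phi$. Conditions (i)--(iii) hold, and $\phi$ is a safety invariant.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:truthful}]
Initial states have no claims. In an unsafe state, the empty path contradicts the claim $(x,y)$. Blanking only removes edges and claims. It remains to consider a step from a truthful state.

The transitions \act{open} and \act{check} copy an existing claim and do not change the graph. If $x\neq\bot$, \act{trace} replaces the claim $(x,y)$ with $(x,\src[e])$, and a path from $x$ to $\src[e]$ would extend through $e$ to $y$. If $x=\bot$, it creates no claim.

In $\Sdel$, \act{link} requires $x=\bot$, and such a state is truthful iff its graph is acyclic. The new edge $v\to w$ is on no cycle, since $v\neq w$ and no edge leaves $w$.

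In $\Sclr$, \act{link} requires $\last=\bot$, so there are no claims before or after it. Finally, \act{certify} sets $\last\neq\bot$ and adds a claim $(u,w)$ with $u\neq w$. A path from $u$ to $w$ would end with a link $k$ having $\dst[k]=w$. The guard gives $\chk[k]=u$, so the rest of the path would contradict the claim $(\chk[k],\src[k])$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:runs}]
(a) Start with enough entries and fix a topological order of $H$. In $\Sdel$, insert the edges in the order of their targets. When $v\to w$ is inserted, no edge leaving $w$ is present yet.

In $\Sclr$, insert all edges first. Then, for each vertex $u$, go in topological order through the vertices $w$ not reachable from $u$. No predecessor $v$ of $w$ is reachable from $u$, so $(u,v)$ is already certified. Apply \act{check} to all links into $w$, and then certify $(u,w)$.

(b) Apply \act{open} to the closing row, and then \act{trace} to the links of the path, from the last to the first.
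\end{proof}

\subsection{Results from Section~\ref{sec:main}: Constructing Invariants}

The invariants of the three examples hold initially. They exclude $\upsilon$: explicitly in Example~\ref{ex:time}, by (1) and (4) in Example~\ref{ex:ae}, and by (3) in Example~\ref{ex:sets}. We check that they are preserved, writing $e_0$ for the link chosen by a transition. None of these checks uses finiteness of the memory.

\smallskip\noindent
\textbf{Example~\ref{ex:time}.} After \act{link}, $e_0$ has a larger timestamp than all other links, no link has source $\dst[e_0]$, and $x=\bot$. After \act{open}, the three conditions on $x,y,t$ follow from the second conjunct for the pairs $(e_0,e_0)$, $(e,e_0)$ and $(e_0,e)$, respectively. For \act{trace} with $x\neq\bot$ we have $\ts[e_0]<t$, hence $\src[e_0]\neq x$. Moreover, $\dst[e]=\src[e_0]\neq\bot$ implies $\ts[e]<\ts[e_0]<t$.

\smallskip\noindent
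\textbf{Example~\ref{ex:ae}.} A certificate with $\frm[c]\neq\bot$ is never overwritten. When \act{link} fires there is no such certificate by (1), so by (3) and (4) all four premises are false, before and after the step. For \act{check} and \act{open}, the chosen certificate is the required witness. For \act{certify}, the new certificate satisfies (1) by the guard and the update of $\last$, and (2) by the universal guard and (3). For \act{trace}, (4) is preserved because of (2).

\smallskip\noindent
\textbf{Example~\ref{ex:sets}.} By (4), there are no claims and all sets are empty before and after \act{link}. The transitions \act{check} and \act{open} copy a claim. Consider \act{certify}. A link $e$ with $\dst[e]=w$ carries the claim $(u,\src[e])$, so $u\in\ok[e]$ by (3). Hence, after the update, $u\in\ok[e]$ for all $e$ touching $w$. This gives (3) for the new claim and preserves (2). Condition (1) is preserved as $u\neq w$, and old claims still satisfy (3) as sets only grow. For \act{trace} with $x\neq\bot$, the link $e_0$ touches $y$, so $x\in\ok[e_0]$. The new claim $(x,\src[e_0])$ satisfies (3) by (1) and (2).

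\begin{lemma}\label{lem:upper}
In Theorems~\ref{thm:order} and~\ref{thm:ind}, (i) implies (ii).
\end{lemma}

\begin{proof}
Let $\theta(\un a;\un b)$ witness the property in (i). Call \emph{slots} the variables $x,y$ and the cells $a[i]$ of the original components. Using auxiliary variables and components, attach to every slot $\sigma$ two tuples $\un a_\sigma,\un b_\sigma$. Write $\sigma\sqsubseteq\sigma'$ for $\theta(\un a_\sigma;\un b_{\sigma'})$. Let $\phi$ be the universal formula stating that:
\begin{compactitem}
\item $\sqsubseteq$ is transitive on slots, and holds between any two slots containing the same name;
\item $\src[e]\sqsubseteq\dst[e]$ for every used link $e$;
\item $\sigma\not\sqsubseteq\sigma'$ whenever the slots $(\sigma,\sigma')$ form a claim;
\item in $\Sclr$, there are no claims if $\last=\bot$.
\end{compactitem}
By Lemmas~\ref{lem:proj} and~\ref{lem:truthful}, it suffices to show that the projection of $\phi$ is the set of truthful states. If $\phi$ holds and there is a path from the name in $\sigma$ to the name in $\sigma'$, the first two items give $\sigma\sqsubseteq\sigma'$. So the state is truthful. Conversely, take a truthful state, and let $V$ be the finite set of names in its slots. We label each slot according to the name it contains.

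In $\Sdel$, the graph is acyclic. If $x\neq\bot$, add to it the edge $y\to x$, which keeps it acyclic. Number $V$ in a topological order, take a ladder of length $|V|$, and give the $i$-th name the label $(\un a_i,\un b_i)$. Then $\sqsubseteq$ is the topological order, and $\phi$ holds.

In $\Sclr$, take shattered tuples $(\un a_v)_{v\in V}$. For $w\in V$ choose $\un b_w$ such that $\theta(\un a_v;\un b_w)$ holds iff there is a path from $v$ to $w$. Then $\sqsubseteq$ is reachability, and $\phi$ holds.
\end{proof}

\subsection{Results from Section~\ref{sec:main}: Lower Bounds}

Fix one of the two RABs, a $\cD$-instrumentation of it, and a safety invariant
\[\phi=\exists\un e\,\forall i_1\dots i_k\,\psi .\]
From now on, rows include the auxiliary components. A row is closing if its original part is.

Let $\hat s\models\phi$. A \emph{kernel} of $\hat s$ consists of the values of its memory variables and of the following entries, with their rows: witnesses for $\un e$, and one entry of each memory sort. It has at most $m$ entries, where $m$ does not depend on $\hat s$. Given a kernel and a finite family $F$ of arbitrary rows, form the state consisting of the kernel and of one new entry for each member of $F$. We call $F$ \emph{admissible} if this state satisfies $\forall\un i\,\psi$ with the chosen witnesses.

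\begin{lemma}\label{lem:adm}
\begin{compactenum}[(a)]
\item The rows of any set of entries of $\hat s$ outside the kernel form an admissible family.
\item A family is admissible iff all its subfamilies with at most $k$ members are. In particular, subfamilies of admissible families are admissible.
\item Each kernel can be coded by a tuple $\un p$ of fixed sorts so that, for any given number and memory sorts of the rows, admissibility is defined by one $\cD$-formula in the values of the rows and $\un p$. This formula does not depend on $\hat s$ or on the kernel.
\item No admissible family contains the links of a path from $u\neq\bot$ to $w$ together with a closing row for $(u,w)$.
\end{compactenum}
\end{lemma}

\begin{proof}
The truth of $\psi$ depends only on the memory variables, on the rows of the entries assigned to $\un e,\un i$, and on the equalities between these entries. This gives (a) and (b).

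For (c), first fix the shape of the kernel, i.e., how many entries of each sort it has and which are the witnesses. Let the parameters be the values stored in the kernel, and expand $\forall\un i$ into a finite conjunction. There are finitely many shapes. Take the disjunction of their formulae, each with its own parameters and guarded by one more parameter being different from $\bot$.

For (d), such a family would give a state satisfying $\phi$. By Lemma~\ref{lem:runs}(b), an unsafe state would be reachable from the projection of $\phi$, against Lemma~\ref{lem:proj}.
\end{proof}

\begin{lemma}\label{lem:host}
For every finite acyclic graph $H$ there are a state $\hat s\models\phi$, a kernel of $\hat s$, and an identification of the vertices of $H$ with distinct names other than $\bot$, such that every edge of $H$ is stored in a link outside the kernel. For $\Sclr$, moreover, every pair $(u,w)$ with no path from $u$ to $w$ in $H$ is stored in a certificate outside the kernel.
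\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:runs}(a) to $m+1$ disjoint copies of $H$. The resulting state is reachable, so it has an expansion satisfying $\phi$. Choose any kernel. The two endpoints of a link or certificate lie together in at most one copy, so some copy has none of its links and certificates in the kernel.
\end{proof}

\noindent
\textbf{Parallel paths and their cuts.} Let $L=\max(k,2)$. The graph $\Theta_M$ consists of two vertices $u,w$ and of $M$ internally disjoint paths from $u$ to $w$, called \emph{branches}, each with $L$ edges. A \emph{cut} is a map $g:[M]\to[L]$. It \emph{severs} the $g(r)$-th edge of branch $r$, for each $r\in[M]$. Removing the severed edges leaves a graph $\Theta_M-g$ with two connected components: the \emph{left part}, containing $u$, and the \emph{right part}, containing $w$.

Let $X$ be a tuple of variables for a name of $u$ and for one link row per edge of the left part. Let $Y$ be the analogous tuple for $w$ and the right part. By Lemma~\ref{lem:adm}(c), there is a $\cD$-formula $\chi_g(X;Y,\un p)$ expressing:
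\begin{quote}
there is a closing row $b$ for the names of $u$ and $w$ such that $b$ and the rows in $X$ and $Y$ form an admissible family.
\end{quote}
Here $b$ ranges over all tuples of values in $\cD$, and need not occur in $\hat s$.

A \emph{copy} of $\Theta_M$ in $\hat s$ assigns distinct names other than $\bot$ to the vertices, and to each edge a link outside the kernel with the corresponding $\src$ and $\dst$. For each cut $g$, a copy determines values of $X$ and $Y$. We call $g$ \emph{closable} in the copy if they satisfy $\chi_g$. The next lemma is the common core of the two lower bounds.

\begin{lemma}\label{lem:cut}
If $\cD$ is NIP, there is $M$ such that, for every $\hat s\models\phi$ and every kernel of $\hat s$, every copy of $\Theta_M$ has a cut that is not closable.
\end{lemma}

\begin{proof}
For $j\in[L]$, let $\alpha_j(B;b,\un p)$ express the following about a sequence $B$ of $L$ link rows and a row $b$ of the sort of closing rows: $b$ and the rows of $B$ other than the $j$-th form an admissible family. Let $d$ be a Sauer--Shelah exponent for all the $\alpha_j$, and choose $M$ with
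\begin{equation}\label{eq:M}
(M+1)^{dL}\,(L-1)^M<L^M .
\end{equation}
Consider a copy of $\Theta_M$, with row sequences $B_1,\dots,B_M$ on its branches. For a closing row $b$ for the names of $u$ and $w$, put
\[J_r(b)=\{j\in[L]\mid\cD\models\alpha_j(B_r;b,\un p)\}.\]

We claim that $J_r(b)\neq[L]$. Suppose otherwise. The family consisting of $B_r$ and $b$ has $L+1>k$ members, so a subfamily with at most $k$ members omits $b$ or some row of $B_r$. In the first case it is admissible by Lemma~\ref{lem:adm}(a). In the second it is admissible because $J_r(b)=[L]$. By Lemma~\ref{lem:adm}(b) the whole family is admissible, against Lemma~\ref{lem:adm}(d).

Hence the box $J_1(b)\times\dots\times J_M(b)$ contains at most $(L-1)^M$ cuts. The box is determined by the traces that $(b,\un p)$ gives for $\alpha_1,\dots,\alpha_L$ on $B_1,\dots,B_M$. So at most $(M+1)^{dL}$ boxes arise as $b$ varies. If $g$ is closable with witness $b$, then passing to subfamilies gives $g(r)\in J_r(b)$ for all $r$, so $g$ lies in one of these boxes. By~\eqref{eq:M}, the boxes do not cover all $L^M$ cuts.
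\end{proof}

In the two proofs below, $M$ is given by Lemma~\ref{lem:cut} and $\Theta=\Theta_M$. We reach a contradiction by finding a copy of $\Theta$ in which all cuts are closable. The first proof adapts the classical argument that indiscernible sequences in stable theories are indiscernible sets~\cite{Shelah90}. The second uses a counting analogue of the collapse of graph-indexed indiscernibles in NIP theories~\cite{Scow12}.

\restate{Theorem~\ref{thm:order}}{$\cD$ has the order property iff some $\cD$-instrumentation of $\Sdel$ has a universal safety invariant, iff some has an $\exists^*\forall^*$ one.}

\begin{proof}
By Lemma~\ref{lem:upper}, and since universal formulae are $\exists^*\forall^*$, it remains to refute the existence of $\phi$ when $\cD$ is stable. Then $\cD$ is NIP, so Lemma~\ref{lem:cut} applies. Let $q$ be the number of vertices of $\Theta$. Choose $\ell$ such that none of the finitely many formulae $\chi_g(X;Y,\un p)$ and $\neg\chi_g(X;Y,\un p)$ has a ladder of length $\ell$.

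Apply Lemma~\ref{lem:host} to the graph on $[N]$ with an edge $i\to j$ whenever $i<j$, for $N$ large. Fix a link outside the kernel for each edge, and let $\un p$ code the kernel.

An \emph{arrangement} is a pair $(g,\prec)$, where $g$ is a cut and $\prec$ is a linear order on the vertices of $\Theta$ that increases along the edges of $\Theta-g$. Given an arrangement and a $q$-element set $Q\subseteq[N]$, map the vertices onto $Q$ according to $\prec$. The edges of $\Theta-g$ are mapped to links, so this determines values of $X$ and $Y$, and a truth value of $\chi_g$. Colour $Q$ with the list of these truth values for all arrangements. The number of colours does not depend on $N$. By Ramsey's theorem, if $N$ is large enough, some $I\subseteq[N]$ of size $q+2\ell$ has all its $q$-element subsets of the same colour. Call $(g,\prec)$ \emph{good} if it makes $\chi_g$ true on these subsets.

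If $\prec$ puts the whole right part before the whole left part, then $(g,\prec)$ is good. Indeed $w\prec u$, so there is a link from the image of $w$ to the image of $u$. Its row is closing, and it is not one of the links used for $X$ and $Y$. So Lemma~\ref{lem:adm}(a) applies.

Next, let $v$ in the left part and $v'$ in the right part be adjacent in $\prec$. No edge of $\Theta-g$ joins them, so swapping them gives another arrangement. We claim that the swap preserves goodness. Place all other vertices in $I$ according to $\prec$, leaving free elements $h_1<\dots<h_{2\ell}$ at the position of $v$ and $v'$. For $i,j\in[\ell]$, let $X_i$ be the value of $X$ when $v$ is placed at $h_{2i-1}$, and $Y_j$ the value of $Y$ when $v'$ is placed at $h_{2j}$. These are well defined, since $X$ does not involve $v'$ and $Y$ does not involve $v$. Now $v$ is placed before $v'$ iff $i\le j$. If exactly one of the two arrangements were good, the tuples $X_i$ and $(Y_j,\un p)$ would form a ladder of length $\ell$ for $\chi_g$ or for $\neg\chi_g$. This proves the claim.

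Such swaps turn any arrangement into one where the right part comes first. Hence all arrangements are good. Finally, map $\Theta$ into $I$ along a topological order of the whole of $\Theta$. This is a copy of $\Theta$ in which every cut is closable, against Lemma~\ref{lem:cut}.
\end{proof}

\restate{Theorem~\ref{thm:ind}}{$\cD$ has the independence property iff some $\cD$-instrumentation of $\Sclr$ has a universal safety invariant, iff some has an $\exists^*\forall^*$ one.}

\begin{proof}
As before, it remains to refute the existence of $\phi$ when $\cD$ is NIP. Let $G$ be the set of the $L^M$ cuts of $\Theta$. Let $d'$ be a Sauer--Shelah exponent for all formulae $\neg\chi_g(X;Y,\un p)$, and choose $n$ with
\begin{equation}\label{eq:n}
\frac{2d'\log_2(n+1)}{n}<\frac1{|G|}.
\end{equation}

\noindent\textbf{The graph.} The vertices of $H$ are the pairs $(v,\un z)$, where $v$ is a vertex of $\Theta$ and $\un z=(z_g)_{g\in G}$. The coordinate $z_g$ is an \emph{element} of $[n]$ if $v$ is in the left part for $g$, and a \emph{subset} of $[n]$ otherwise. There is an edge $(v,\un z)\to(v',\un z')$ iff $v\to v'$ is an edge of $\Theta$ and, for every $g\in G$,
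\[
z_g\in z'_g\ \text{ if $g$ severs }v\to v',\qquad\quad z_g=z'_g\ \text{ otherwise.}
\]
The graph $H$ is acyclic, because $\Theta$ is. A path from $(u,\un z)$ to $(w,\un z')$ projects onto a branch of $\Theta$. Each cut $g$ severs exactly one edge of that branch, and the $g$-th coordinate is constant before and after this edge. Hence:
\begin{equation}\label{eq:path}
\text{if $z_g\notin z'_g$ for some $g$, then $H$ has no path from $(u,\un z)$ to $(w,\un z')$.}
\end{equation}
Apply Lemma~\ref{lem:host} to $H$. Fix a link outside the kernel for each edge, and let $\un p$ code the kernel.

Let $R=\{(i,S)\mid i\in S\subseteq[n]\}$, so that $|R|=n2^{n-1}$. Every $\rho=(i_g,S_g)_{g\in G}\in R^G$ gives a copy $\Theta^\rho$ of $\Theta$. It sends $v$ to $(v,\un z)$, where $z_g=i_g$ if $v$ is in the left part for $g$, and $z_g=S_g$ otherwise.

\smallskip\noindent\textbf{One cut.} Fix a cut $g$ and all coordinates of $\rho$ except the $g$-th, which we call $(i,S)$. The image of the left part for $g$ depends only on $i$, and gives a value $X_i$ of $X$. The image of the right part depends only on $S$, and gives a value $Y_S$ of $Y$. The condition $i\in S$ matters only for the edges severed by $g$, so $X_i$ and $Y_S$ are defined for all $i\in[n]$ and all $S\subseteq[n]$. Put
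\[F_S=\{i\in[n]\mid\cD\models\neg\chi_g(X_i;Y_S,\un p)\}.\]

If $i\notin S$, then by~\eqref{eq:path} there is no path from the image of $u$ to the image of $w$. So $\hat s$ has a certificate for this pair outside the kernel, and by Lemma~\ref{lem:adm}(a) its row witnesses $\chi_g(X_i;Y_S,\un p)$. Therefore $F_S\subseteq S$ for all $S$.

The sets $F_S$ are traces of $\neg\chi_g$ on $X_1,\dots,X_n$, so there are at most $(n+1)^{d'}$ of them. A given set $F$ has $2^{n-|F|}$ supersets, and so equals $F_S$ for at most that many $S$. It follows that
\[
2^{-n}\sum_{S\subseteq[n]}2^{|F_S|}\le(n+1)^{d'} .
\]
By convexity of the exponential, $2^{-n}\sum_S|F_S|\le d'\log_2(n+1)$. The pairs $(i,S)\in R$ for which $g$ is not closable are exactly those with $i\in F_S$. Their fraction in $R$ is
\[
\frac{\sum_S|F_S|}{n2^{n-1}}\le\frac{2d'\log_2(n+1)}{n}<\frac1{|G|},
\]
by~\eqref{eq:n}.

\smallskip\noindent\textbf{All cuts.} This bound holds for every choice of the other coordinates. So, for $\rho$ uniformly random in $R^G$, each cut fails to be closable in $\Theta^\rho$ with probability less than $1/|G|$. By the union bound, there is $\rho$ such that all cuts are closable in $\Theta^\rho$, against Lemma~\ref{lem:cut}.
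\end{proof}

\subsection{Results from Section~\ref{sec:breach}}

\begin{proof}[Proof of Corollary~\ref{cor:breach}]
Given a RAB instrumentation, fix an instance $\cD$ of its static DB schema with infinite value sorts, finite DB relations, and standard arithmetics. The DB functions of~\cite{RAB} are defined on id sorts, which are finite in every instance. So all DB symbols have finite graphs, and are definable with parameters. Hence $\cD$ is NIP, and it is stable if the arithmetic sort is left out. Item (a) now follows from Example~\ref{ex:time} and Theorem~\ref{thm:order}, and the first half of (b) from Theorem~\ref{thm:ind}.

For the second half of (b), suppose that $\breach$ answers \safe{} at iteration $n$. Consider the universal formula $\mathit{Inv}\wedge\bigwedge_{i<n}\neg P_i$. It holds initially, because the procedure has not answered \unsafe. It implies $\neg P_n$ by the termination test, and so it implies $\neg P_i$ for all $i\le n$, including $\neg\upsilon$. It is preserved by steps, because the preimage of $P_i$ implies $P_{i+1}$. It is thus a safety universal invariant, a contradiction.

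For (c), take $\Name$ to be an infinite pure set. We show by induction that no truthful state satisfies $P_n$. For $P_0=\upsilon$ this is Lemma~\ref{lem:truthful}. Let a truthful state $s$ satisfy $P_{n+1}$. An existential formula about equalities of names is equivalent, over infinite sets, to a quantifier-free formula, and it implies that formula over all sets. So over infinite sets it is equivalent to its cover. Hence $s$ satisfies the instantiated preimage of $P_n$ under some transition.

Choose witnesses for this formula, and blank all entries of $s$ that are not among them. The resulting state is truthful by Lemma~\ref{lem:truthful}. If the transition is \act{certify}, its universal guard now holds for all links: for the witnesses by instantiation, and for blank links because $w\neq\bot$. So the resulting state has a successor satisfying $P_n$. This successor is truthful, against the induction hypothesis.

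If $P_n$ were consistent with the initial formula, it would hold in an initial state with finitely many entries, since it is existential and all stored values are $\bot$. Initial states are truthful, so $\breach$ never answers \unsafe. By (b), applied to $\Sclr$ itself, it never answers \safe.
\end{proof}

\end{document}
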